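\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Graphon Quantum Filtering Beyond the Mean-Field Time:\\
Quantum Jumps and a Lenard--Balescu Equation}
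\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ continuously monitored finite-level particles on a dense weighted graph, on times of order $N$. The measured observable is non-degenerate, and the dynamics is non-demolition at the mean-field level. For product initial states, we prove that the conditional states of typical particles converge, in finite-dimensional distributions, to independent jump processes. Their laws solve a nonlinear kinetic equation of Lenard--Balescu type, with a dynamically screened collision kernel. Convergence holds for as long as the kinetic solution is linearly stable, with no other restriction on the strength of the interaction or of the measurement. The limit is not determined by the graphon: it also depends on the limiting variance of the edge weights.
\end{abstract}

\setcounter{tocdepth}{1}
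\tableofcontents

\section{Introduction}

The conditional state of $N$ monitored quantum particles lives in a space whose dimension is exponential in $N$. Mean-field theory replaces it by one-particle filters. Building on Kolokoltsov's work on homogeneous interactions \cite{K21,K22}, Amini, Amini, Chalal and Guo \cite{AACG} introduced the graphon quantum filtering system for particles on a dense graph. For a self-adjoint measurement operator $L$, it reads
\begin{align}\label{eq:graphon}
\dd\gamma_{s,u}={}&-\ii\Big[\tilde H_u+\int_0^1w(u,v)A^{\E[\gamma_{s,v}]}\dd v,\gamma_{s,u}\Big]\dd s
+\big(L\gamma_{s,u}L-\tfrac12\{L^2,\gamma_{s,u}\}\big)\dd s\nonumber\\
&+\sqrt\eta\,\big(L\gamma_{s,u}+\gamma_{s,u}L-2\tr(L\gamma_{s,u})\gamma_{s,u}\big)\dd W^u_s,
\qquad u\in I:=[0,1].
\end{align}
Their main application concerns long times. In an Ising example, each particle collapses onto an eigenstate of $L$, and feedback is used to select that eigenstate.

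Such conclusions let time go to infinity after $N$. In an experiment $N$ is fixed, and one needs to know how long the collapsed states last and what happens afterwards. The system \eqref{eq:graphon} cannot tell us. Suppose that qubits are measured along $\sigma_z$ and that the interaction contains a spin-exchange term. For diagonal initial states this term drops out of \eqref{eq:graphon}, which predicts a permanent collapse. In the $N$-body system, each pair of opposite spins still exchanges its excitation at a rate of order $N^{-2}$, so the population rearranges itself on times of order $N$.

Gr\"onwall estimates, whose errors grow like $e^{Cs}$, stop at times of order $\log N$. Second-order perturbation theory is not sufficient either. The other $N-2$ particles respond collectively to each pair, and this changes the rate at leading order.

\paragraph*{Primary contributions.}
We identify and prove the limit on the time scale $s=Nt$. We work in finite dimension, with a non-degenerate $L$, and we assume that the one-particle Hamiltonians and the mean field of every diagonal state commute with $L$. The pair interaction itself need not commute with the measurement. For qubits, this covers all XYZ interactions.

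The filter of particle $u$ becomes a jump process on the eigenstates of $L$, and different particles become independent. The law $f_{t,u}$ of this process solves
\begin{equation}\label{eq:LB}
\partial_tf_u(a)=\sum_{\alpha:\,\alpha_-=a}\sum_\beta\int_0^1k_{\alpha\beta}[f](u,v)\,
\big(f_u(\alpha_+)f_v(\beta_+)-f_u(\alpha_-)f_v(\beta_-)\big)\,\dd v .
\end{equation}
Here $\alpha=(\alpha_-,\alpha_+)$ and $\beta$ are transitions between levels, and
\begin{equation}\label{eq:kernel}
k_{\alpha\beta}[f](u,v)=\int_{\mathbb R}\Lambda_{u\alpha}(-\omega)\Lambda_{v\beta}(\omega)
\Big(|\T_{\bar\alpha\beta}(\ii\omega;u,v)|^2+\varsigma(u,v)|\sA_{\bar\alpha\beta}|^2\Big)\frac{\dd\omega}{2\pi}.
\end{equation}
The ingredients are defined in Sections~\ref{sec:pre} and~\ref{sec:LB}. The functions $\Lambda$ are spectral lines broadened by the measurement, and $\sA$ is the bare interaction. The kernel $\T$ is the graphon interaction divided by a dielectric operator that depends on $f$. This is the structure of the Lenard--Balescu equation of plasma physics \cite{Lenard,Balescu}. The kernel $\varsigma$ is the limiting variance of the edge weights.

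Theorem~\ref{thm:finite} treats diagonal product initial states on an arbitrary graph with bounded weights. It compares the filters of any fixed number of particles, at finitely many times, with the finite-graph version of \eqref{eq:LB}. The error is $O(N^{-1/2+\theta})$ for every $\theta>0$. Theorem~\ref{thm:graphon} passes to the graphon limit, without a rate and on average over the labels, and allows non-diagonal product initial states. The mean-field dynamics then appears as the initial layer of \eqref{eq:LB}.

Both theorems hold for every efficiency $\eta\in(0,1]$ and on every compact interval on which the kinetic solution is linearly stable. We show that stability persists for all times when the measurement is strong enough, and when the initial profile is close to uniform. It also persists for XXZ qubits with nonnegative initial polarization, at any coupling strength and any measurement rate.

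The term $\varsigma$ shows that convergence of the graphs in cut norm does not determine the long-time behavior. Two constructions are considered in \cite{AACG}: deterministic weights and Bernoulli edges. They give the same system \eqref{eq:graphon}, but different kinetic equations. In the example of Section~\ref{sec:samegraphon}, weakening the measurement sends the limiting relaxation rate to zero for the first construction and to infinity for the second.

The proof introduces an auxiliary classical guess for the level of each particle, which is redrawn whenever it is refuted. We dress each wrong guess with the linear response of the other particles. This single construction yields the screened rates, and also a Lyapunov operator that controls the number of wrong guesses over times of order $N$.

\paragraph*{Related literature.}
Propagation of chaos for quantum filters on bounded time intervals is proved in \cite{K21,K22}, and in \cite{AACG} for block graphons. Recent work covers mixed states and inefficient detection \cite{Guo} and fluctuations \cite{Kar}; see also the survey \cite{K26}. State reduction and stabilization for the limiting Ising system are studied in \cite{CAAL}. We know of no earlier kinetic limit for mean-field quantum filters.

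For a system of fixed dimension, jumps emerge when the measurement strength tends to infinity, with rates given by second-order perturbation theory \cite{BBT,BCFFS,BBCCNP}. Similar rate equations are used for strongly dephased many-body systems \cite{LG}. Here the measurement strength is fixed, the dimension diverges, and the rates contain all orders of the interaction.

For classical Hamiltonian particles, the Lenard--Balescu correction is derived in \cite{DSR} on times much shorter than $N$. The kinetic time is reached for a tagged particle in a truncated hierarchy \cite{DLB} and in an ideal gas \cite{BLB}, where the limits are linear and unscreened. A formal kinetic theory for classical spins is given in \cite{BG}. Our limit is nonlinear and screened, but the proof uses the damping caused by the measurement, so it does not settle the Hamiltonian problem. Noisy classical rotators are followed up to times of order $N$ in \cite{BGP}, and Boltzmann equations on graphons with prescribed collision rules are studied in \cite{TT}.

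We borrow several ideas: counting excitations \cite{Pickl}, adaptive unravellings with a finite memory \cite{KW}, perturbed test functions \cite{PSV}, and the physical picture of dressed test particles \cite{Rostoker}.

\paragraph*{Organization.}
Section~\ref{sec:pre} describes the model. Section~\ref{sec:LB} defines the kinetic equation and proves its well-posedness. Section~\ref{sec:pointer} contains the operator estimates, and Section~\ref{sec:chaos} the two limit theorems. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} lists open questions. Continuity of the rates and the initial layer are treated in Appendices~\ref{app:cont} and~\ref{app:layer}.

\paragraph*{Some notations and facts.}
The one-particle space is $\mathbb C^d$, with basis $|a\rangle$, $a\in S:=\{1,\dots,d\}$, and $P^a:=|a\rangle\langle a|$. A \emph{transition} is a pair $\alpha=(\alpha_-,\alpha_+)$ of distinct levels. The set of transitions is $\mathcal A$, and
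\[
\bar\alpha:=(\alpha_+,\alpha_-),\qquad E_\alpha:=|\alpha_+\rangle\langle\alpha_-|,\qquad
\nabla_\alpha\varphi:=\varphi(\alpha_+)-\varphi(\alpha_-).
\]
A subscript $i$, as in $P_i^a$ or $E_{i\alpha}$, indicates the particle on which an operator acts. For a set $J$ of particles and $y\in S^J$, we put $P^y:=\bigotimes_{i\in J}P_i^{y_i}$. Microscopic time is $s$ and kinetic time is $t$. For operators, $\|\cdot\|_1$ is the trace norm. For random variables, $\|\cdot\|_4$ is the $L^4$ norm.

The positive constants $c,C$ may depend on $d,L,A,\eta$, on the bound $e_{\max}$ below, and on the parameters fixed in a statement. They never depend on $N$, on the graph, or on the choice of particles.

\section{Preliminaries}\label{sec:pre}

\subsection{Quantum filtering on a graph}
Let $\xi$ be a real symmetric $N\times N$ matrix with $|\xi_{ij}|\le1$ and $\xi_{ii}=0$. Set
\[
H:=\sum_i\tilde H_i+\frac1N\sum_{i<j}\xi_{ij}A_{ij},\qquad
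\cL X:=\ii[H,X]+\sum_i\big(L_iXL_i-\tfrac12\{L_i^2,X\}\big),
\]
and let $\cL_*$ be the dual of $\cL$. The $N$-body Belavkin equation is
\begin{equation}\label{eq:belavkin}
\dd\rho_s=\cL_*\rho_s\,\dd s+\sqrt\eta\sum_i\big(L_i\rho_s+\rho_sL_i-2\tr(L_i\rho_s)\rho_s\big)\dd W_s^i,
\end{equation}
with independent Wiener processes $W^i$. It has a unique state-valued solution \cite{BGbook}, which is the state conditioned on all $N$ records. We write $\rho_{s,J}$ for its marginal on $J$, and $\bar\rho_s:=\E\rho_s=e^{s\cL_*}\rho_0$. The next two assumptions hold throughout.

\begin{assumption}\label{as:1}
We have $\eta\in(0,1]$ and $L=\sum_a\ell(a)P^a$ with distinct real numbers $\ell(a)$. Moreover $\tilde H_i=\sum_ae_i(a)P_i^a$ with real $e_i(a)$ and $|e_i(a)|\le e_{\max}$.
\end{assumption}

\begin{assumption}\label{as:2}
The operator $A$ is self-adjoint and symmetric under exchange of the two particles. The mean field $A^\rho:=\tr_2(A(\mathbf 1\otimes\rho))$ is diagonal whenever $\rho$ is diagonal.
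\end{assumption}

Assumption~\ref{as:2} says that $A$ changes the levels of both particles or of neither. Thus
\[
A=\sum_{a,b}V(a,b)P^a\otimes P^b+\sum_{\alpha,\beta}\sA_{\alpha\beta}E_\alpha^\dagger\otimes E_\beta,
\qquad \sA_{\alpha\beta}=\sA_{\bar\beta\bar\alpha}=\overline{\sA_{\beta\alpha}},
\]
with $V$ real and symmetric. The terms of $H$ that act on particle $i$ add up to
$\sum_a\hat e_i(a)P_i^a+\sum_\beta E_{i\beta}^\dagger h_{i\beta}$, where
\[
\hat e_i(a):=e_i(a)+\frac1N\sum_{j,b}\xi_{ij}V(a,b)P_j^b,\qquad
h_{i\beta}:=\frac1N\sum_{j,\beta'}\xi_{ij}\sA_{\beta\beta'}E_{j\beta'} .
\]
These two operators act trivially on particle $i$, and $h_{i\beta}^\dagger=h_{i\bar\beta}$. Put $\mathfrak h_i:=\sum_\beta h_{i\beta}^\dagger h_{i\beta}$. For a diagonal projection $P$ on particle $i$ and any state $\rho$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:basic}
|\tr(\rho[H,P])|\le C\,\tr(\rho P)^{1/2}\,\tr(\rho\,\mathfrak h_i)^{1/2}.
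\end{equation}

\subsection{Graphon theory}\label{sec:graphon}
We identify a vector or matrix indexed by the particles with a step function on $I$ or $I^2$. The step kernel of $\xi$ is $w_N$. The cut norm of a kernel $U$ is $\|U\|_\square:=\sup_{B,B'\subset I}|\int_{B\times B'}U|$. If the kernels $U_N$ are uniformly bounded and $\|U_N\|_\square\to0$, then
\begin{equation}\label{eq:cut}
\|U_N\|_{L^2\to L^2}\to0,\qquad
\int_I\Big|\int_IU_N(u,v)G(u,v)\,\dd v\Big|\dd u\to0\quad\text{for every bounded }G.
\end{equation}
Indeed, the cut norm is equivalent to the $L^\infty\to L^1$ norm \cite[Lemma 8.11]{Lovasz}. Interpolation with the $L^1\to L^\infty$ norm gives the first limit. The second follows for $G(u,v)=G_1(u)G_2(v)$, and then for all $G$ by density in $L^1$.

The following assumption is used only when we pass to a graphon limit.

\begin{assumption}\label{as:3}
As $N\to\infty$, we have $w_N\to w$ and $w_N^2\to w^2+\varsigma$ in cut norm, where squares are taken pointwise. The energies $e^N$ converge to $e$ in $L^1$.
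\end{assumption}

Necessarily $0\le\varsigma\le1$. If $w_N\to w$ in $L^1$, then $\varsigma=0$. If the weights belong to $\{0,1\}$, then $w_N^2=w_N$, so the second convergence is automatic and $\varsigma=w(1-w)$.

\section{The graphon Lenard--Balescu equation}\label{sec:LB}

Fix symmetric kernels $|w|\le1$ and $0\le\varsigma\le1$, and energies $|e_u(a)|\le e_{\max}$. A \emph{profile} is a measurable family $f=(f_u)_{u\in I}$ of probability vectors on $S$. The measurement damps the transition $\alpha$ with linewidth $\kappa_\alpha:=(\nabla_\alpha\ell)^2$, and $\kappa_*:=\min_\alpha\kappa_\alpha>0$. To a profile we associate
\begin{align*}
\Omega_{u\alpha}&:=\nabla_\alpha e_u+\int_Iw(u,v)\sum_b\nabla_\alpha V(\cdot,b)f_v(b)\,\dd v,&
\lambda_{u\alpha}&:=\frac{\kappa_\alpha}2-\ii\Omega_{u\alpha},\\
\chi_{u\alpha}(\zeta)&:=\frac{-\ii\nabla_\alpha f_u}{\zeta+\lambda_{u\alpha}},&
\Lambda_{u\alpha}(\omega)&:=\frac{\kappa_\alpha}{|\ii\omega+\lambda_{u\alpha}|^2}.
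\end{align*}
We view the susceptibility $\chi(\zeta)$ as a multiplication operator on $L^2(I;\mathbb C^{\mathcal A})$. Let $\W$ be the integral operator on this space with kernel $w(u,v)\sA_{\alpha\beta}$.

\begin{definition}[Stability]
A profile is \emph{$M$-stable} if the dielectric operator $\mathbf 1-\W\chi(\zeta)$ has an inverse of norm at most $M$ for all $\mathrm{Re}\,\zeta\ge0$. It is \emph{stable} if it is $M$-stable for some $M$.
\end{definition}

This is the Penrose condition for the average of \eqref{eq:graphon}, linearized around the diagonal state $f$. For a stable profile, the screened interaction is
\begin{equation}\label{eq:T}
\T(\zeta):=(\mathbf 1-\W\chi)^{-1}\W=\W+\W(\chi+\chi\T\chi)\W .
\end{equation}
The last expression shows that $\T(\zeta)$ has a bounded kernel $\T_{\alpha\beta}(\zeta;u,v)$. We define $k_{\alpha\beta}[f]$ by \eqref{eq:kernel}, and the jump rates and their generator by
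\[
r_{u\alpha}[f]:=\sum_\beta\int_Ik_{\alpha\beta}[f](u,v)f_v(\beta_-)\,\dd v,\qquad
Q_u[f]\varphi(a):=\sum_{\alpha:\,\alpha_-=a}r_{u\alpha}[f]\,\nabla_\alpha\varphi .
\]
The relations $\overline{\T_{\alpha\beta}(\zeta)}=\T_{\bar\alpha\bar\beta}(\bar\zeta)$ and $\Lambda_{u\bar\alpha}(\omega)=\Lambda_{u\alpha}(-\omega)$ give $k_{\bar\alpha\bar\beta}=k_{\alpha\beta}$. Hence \eqref{eq:LB} is the forward equation $\partial_tf_{t,u}=f_{t,u}Q_u[f_t]$.

The \emph{$N$-site equation} is \eqref{eq:LB} for step profiles and the data $(w_N,0,e^N)$. It is a system of $Nd$ ordinary differential equations. In this case a \emph{test vector} is an array with $|\varphi_i(a)|\le1$, and
$\varphi\cdot\delta:=N^{-1}\sum_{i,a}\varphi_i(a)\delta_i(a)$.
A \emph{gauge} is a seminorm of the form $\mathfrak d(\delta)=(\int|\varphi\cdot\delta|^2\pi(\dd\varphi))^{1/2}$, with $\pi$ a probability measure on test vectors. For random $\delta$, Minkowski's inequality gives
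\begin{equation}\label{eq:gauge}
\|\mathfrak d(\delta)\|_4\le\sup_\varphi\|\varphi\cdot\delta\|_4 .
\end{equation}
We need gauges because a configuration sampled from $f$ is weakly close to $f$, but not close in $L^1$.

\begin{lemma}[Continuity]\label{lem:cont}
For each $M$ there are $c,C,\varepsilon_0>0$ and $M'\ge M$ such that the following holds for every $M$-stable profile $f$.
\begin{itemize}
\item[(i)] The kernel of $\T$ is analytic and bounded by $C$ on $\mathrm{Re}\,\zeta\ge-c$, and $r_{u\alpha}[f]\le C$.
\item[(ii)] If $\|g-f\|_{L^1}\le\varepsilon_0$, then $g$ is $M'$-stable. If $g$ is $M'$-stable, then replacing $f$ by $g$ changes $\Omega$, $r$, and the kernel of $\T$ on $\mathrm{Re}\,\zeta\ge-c$ by at most $C\|g-f\|_{L^1}$, uniformly in the labels.
\item[(iii)] In the $N$-site case there are gauges $\mathfrak d,\mathfrak d_1,\dots,\mathfrak d_N$, depending on $f$ but not on $g$, with two properties. If $\mathfrak d(g-f)\le\varepsilon_0$, then $g$ is $M'$-stable. If $g$ is $M'$-stable, then $|r_{i\alpha}[g]-r_{i\alpha}[f]|\le C\mathfrak d_i(g-f)$.
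\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:cont}.

\begin{theorem}[Well-posedness]\label{thm:wp}
For every stable $f_0$, equation \eqref{eq:LB} has a unique maximal solution $(f_t)_{t<T_*}$ among stable profiles, and $T_*>0$. The stability constant is bounded on each compact subinterval of $[0,T_*)$. If it is bounded on all of $[0,T_*)$, then $T_*=\infty$. If $\|\W\|<\kappa_*/2$, then every profile is stable and $T_*=\infty$.
\end{theorem}

\begin{proof}
Let $f_0$ be $M$-stable. To a continuous curve of profiles $g_t$ in the $L^1$ ball of radius $\varepsilon_0$ around $f_0$, associate the solution of the linear equations $\partial_tf_{t,u}=f_{t,u}Q_u[g_t]$. By Lemma~\ref{lem:cont}, the rates are bounded and Lipschitz in $g$. On a time interval that depends only on $M$, this map therefore preserves the ball and is a contraction. This gives the maximal solution and the continuation criterion. A compact piece of the solution is covered by finitely many such balls. The last assertion follows from $\|\chi(\zeta)\|\le2/\kappa_*$.
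\end{proof}

\section{Pointer process and dressed excitations}\label{sec:pointer}

A configuration $x\in S^N$ is identified with the profile of point masses at the $x_i$. We write $x^{jb}$ for $x$ with $x_j$ replaced by $b$. Fix $M$, and let $M'$ and $M'':=(M')'$ be given by Lemma~\ref{lem:cont}. Let $\cX$ be the set of $M'$-stable configurations. We take $N$ large enough that $x^{jb}$ is $M''$-stable whenever $x\in\cX$.

\subsection{The pointer process}
We attach to particle $j$ a classical \emph{pointer} $x_j\in S$, and put $\tilde L_j:=L_j-\ell(x_j)$. An \emph{observable} is now an operator-valued function $X(x)$. Subtracting a real constant from $L_j$ does not change $\cL$, so
\begin{align}\label{eq:G}
\cG X(x)&:=\ii[H,X(x)]+\sum_j\Big(\frac1d\sum_b\tilde L_jX(x^{jb})\tilde L_j-\frac12\{\tilde L_j^2,X(x)\}\Big)\nonumber\\
&=\cL\big(X(x)\big)+\frac1d\sum_{j,b}\tilde L_j\big(X(x^{jb})-X(x)\big)\tilde L_j .
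\end{align}

Consider the following Markov process $(x_s,\sigma_s)$ of configurations and states. It jumps to $(x^{jb},\tilde L_j\sigma\tilde L_j/\tr(\tilde L_j^2\sigma))$ at rate $\tr(\tilde L_j^2\sigma)/d$. Between jumps, $\sigma$ is propagated by $\exp(-\ii sH-\frac s2\sum_j\tilde L_j^2)$ and normalized. With $\av X_s:=\tr(X(x_s)\sigma_s)$, the process $\av X_s-\int_0^s\av{\cG X}_{s'}\dd s'$ is a martingale. If $X$ does not depend on $x$, then $\cG X=\cL X$. Thus $\sigma$ and the filter $\rho$ unravel the same Lindblad equation.

Wrong pointers are counted by
\[
q_i:=\mathbf 1-P_i^{x_i},\qquad n:=\mathbf 1+\sum_iq_i,\qquad\nu:=\frac nN,\qquad
\mu_i:=\nu+q_i,\qquad\mu_J:=\nu+\sum_{i\in J}q_i .
\]
Note that $N^{-1}\le\nu\le2$ and $cq_i\le\tilde L_i^2\le Cq_i$. From \eqref{eq:G} and \eqref{eq:basic}, at every configuration,
\begin{equation}\label{eq:Gq}
\cG q_i=\ii[H,q_i]-\tilde L_i^2/d\le-cq_i+C\mathfrak h_i .
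\end{equation}

\subsection{Orders of operators}
Fix $x$. An operator is \emph{banded} if it changes $n$ by at most a constant. For a nonnegative function $\mu$ of the commuting projections $q_i$, we write $X=\cO(\mu)$ if $X$ is banded and
\[
|\langle\psi',X\psi\rangle|\le C\|\mu^{1/2}\psi'\|\,\|\mu^{1/2}\psi\|\qquad\text{for all }\psi,\psi'.
\]
By Cauchy--Schwarz, $\sum_k\cO(\mu^{(k)})=\cO(\sum_k\mu^{(k)})$, however many terms there are.

A banded operator is a sum of boundedly many pieces, each shifting $n$ by a fixed amount. Hence $\|n^aXn^{-a}\|\le C_a\|X\|$ for real $a$, and powers of $n$ or $\nu$ may be moved from one side of the above bound to the other. In particular, $X=\cO(\nu^a)$ is equivalent to $\|X\psi\|\le C\|\nu^a\psi\|$ for banded $X$. The same decomposition gives
\begin{equation}\label{eq:rules}
\cO(n^a)\,\cO(n^b)=\cO(n^{a+b}),\qquad[n^a,\cO(n^b)]=\cO(n^{a+b-1}).
\end{equation}

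An operator $X_j$ on particle $j$ is \emph{centered} if $\langle x_j|X_j|x_j\rangle=0$. Every $E_{j\beta}$ is centered.

\begin{lemma}\label{lem:fields}
Let $X_1,\dots,X_N$ be centered and uniformly bounded. Then $N^{-1}\sum_jX_j=\cO(\nu^{1/2})$. If moreover $Y_j=\cO(\nu^{1/2})$ uniformly and $Y_j$ acts trivially on particle $j$, then $N^{-1}\sum_jX_jY_j=\cO(\nu)$.
\end{lemma}

\begin{proof}
We have $X_j=X_jq_j+q_jX_j(\mathbf 1-q_j)$. Taking adjoints for the second term, we may assume that $X_j=X_jq_j$. Then $\|X_j\psi\|\le C\|q_j\psi\|$ and
\[
|\langle\psi',X_jY_j\psi\rangle|=|\langle Y_j^\dagger\psi',X_j\psi\rangle|\le C\|\nu^{1/2}\psi'\|\,\|q_j\psi\| .
\]
Both claims follow from $N^{-1}\sum_j\|q_j\psi\|\le\|\nu^{1/2}\psi\|$.
\end{proof}

In particular, $E(v):=\sum_{j,\beta}v_{j\beta}E_{j\beta}$ is $\cO(\nu^{1/2})$ when $|v|_\infty\le C/N$, and $\mathfrak h_i\le C\nu$.

\subsection{Dressed excitations}
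The generator $\cL$ acts on a transition operator by
\[
\cL E_{j\beta}=\big(-\tfrac12\kappa_\beta+\ii\nabla_\beta\hat e_j\big)E_{j\beta}+\ii\sum_{\beta'}[E_{j\beta'}^\dagger,E_{j\beta}]\,h_{j\beta'} .
\]
For the profile $f=x$, the expectation of the commutator in $|x_j\rangle$ is $-\delta_{\beta\beta'}\nabla_\beta f_j$. Therefore
\begin{equation}\label{eq:lin}
\cL E_{j\beta}=(BE)_{j\beta}+R_{j\beta},\qquad B:=-\mathrm{diag}(\lambda)-\ii\,\mathrm{diag}(\nabla f)\,\W ,
\end{equation}
where $\W$ is the matrix $N^{-1}\xi_{ij}\sA_{\alpha\beta}$ and
\[
R_{j\beta}=\ii E_{j\beta}\big(\nabla_\beta\hat e_j-\Omega_{j\beta}\big)
+\ii\sum_{\beta'}\big([E_{j\beta'}^\dagger,E_{j\beta}]+\delta_{\beta\beta'}\nabla_\beta f_j\big)h_{j\beta'} .
\]
Each term of $R_{j\beta}$ has the form $X_jY_j$ of Lemma~\ref{lem:fields}. If $\beta_+=x_j$, every factor $X_j$ annihilates $|x_j\rangle$. Indeed, in that case $E_\beta|x_j\rangle=0$ and $E_\beta E_{\beta'}^\dagger|x_j\rangle=\delta_{\beta\beta'}|x_j\rangle$. We conclude that
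\begin{equation}\label{eq:R}
\sum_{j,\beta}v_{j\beta}R_{j\beta}=\cO(\nu)\ \text{ if }|v|_\infty\le\frac CN,\qquad
\|R_{j\beta}\psi\|\le C\|\nu^{1/2}q_j\psi\|\ \text{ if }\beta_+=x_j .
\end{equation}

Let $x$ be $M''$-stable and let $\alpha_-=x_i$. Write the row $(i,\bar\alpha)$ of $e^{sB}$ as $e^{-s\lambda_{i\bar\alpha}}\delta_{(i,\bar\alpha)}+v_s$. Since
$(\zeta-B)^{-1}=(\zeta+\lambda)^{-1}+\chi\T(\zeta+\lambda)^{-1}$,
the Laplace transform of $v_s$ is
\begin{equation}\label{eq:laplace}
\hat v_{j\beta}(\zeta)=\frac{-\ii\,\T_{\bar\alpha\beta}(\zeta;i,j)}{N(\zeta+\lambda_{i\bar\alpha})(\zeta+\lambda_{j\beta})} .
\end{equation}
By Lemma~\ref{lem:cont}(i), we can invert it along the line $\mathrm{Re}\,\zeta=-c$, which gives $|v_s|_\infty\le Ce^{-cs}/N$. Also $v_0=0$, and $\partial_sv_s=v_sB-\ii e^{-s\lambda_{i\bar\alpha}}\W_{(i,\bar\alpha),\cdot}$ has entries bounded by $C/N$. Hence
\begin{equation}\label{eq:v}
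|v_s|_\infty\le CN^{-1}\min(s,1)\,e^{-cs}.
\end{equation}

We define the dressed projection $\Pi_{i\alpha}$ and the corrector $U_{i\alpha}$ by
\[
Z_s:=e^{-s\lambda_{i\bar\alpha}}E_{i\bar\alpha}+E(v_s),\qquad
\Pi_{i\alpha}:=\kappa_\alpha\int_0^\infty Z_s^\dagger Z_s\,\dd s=:P_i^{\alpha_+}+U_{i\alpha}.
\]
Since $E_{i\bar\alpha}^\dagger E_{i\bar\alpha}=P_i^{\alpha_+}$, the corrector consists of the terms containing $E(v_s)$. If $x$ is not $M''$-stable, we put $U_{i\alpha}=0$ and $\Pi_{i\alpha}=P_i^{\alpha_+}$. If $\alpha_-\ne x_i$, we put $U_{i\alpha}=\Pi_{i\alpha}=0$.

\begin{lemma}[Corrector]\label{lem:corr}
At every configuration, $U_{i\alpha}$ is both $\cO(\mu_i)$ and $\cO(\nu^{1/2})$. At $x\in\cX$,
\begin{equation}\label{eq:Udiff}
U_{i\alpha}(x^{jb})-U_{i\alpha}(x)=\cO(\mu_i/N)\ \ (j\ne i),\qquad U_{i\alpha}(x^{ib})=\cO(\nu^{1/2}).
\end{equation}
Let $J\ni i$ have bounded size, and let $g$ be a bounded scalar function of $x_J$. Then, at $x\in\cX$,
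\begin{equation}\label{eq:corr}
\cG(gU_{i\alpha})=g\,\mathbb I_{\{\alpha_-=x_i\}}\Big(\frac{r_{i\alpha}[x]}N-\ii[H,P_i^{\alpha_+}]\Big)+\cO(\nu^{1/2}\mu_J).
\end{equation}
\end{lemma}

\begin{proof}
The size bounds follow from \eqref{eq:v}, Lemma~\ref{lem:fields} and $\|E_{i\bar\alpha}\psi\|\le\|q_i\psi\|$. The bound $\cO(\nu^{1/2})$ uses only \eqref{eq:v}, so it also holds for $U_{i\alpha}(x^{ib})$. Changing one pointer changes $\lambda$ and the kernel of $\T$ by at most $C/N$, by Lemma~\ref{lem:cont}(ii). For $j\ne i$, formula \eqref{eq:laplace} then shows that $v_s$ changes by at most $CN^{-2}e^{-cs}$. This proves \eqref{eq:Udiff}.

Next we keep $x$ frozen, with $\alpha_-=x_i$, and compute $\cL\Pi_{i\alpha}$. By \eqref{eq:lin}, $\cL Z_s=\partial_sZ_s+R_s$ with $R_s:=(e^{sB}R)_{i\bar\alpha}$. Hence
\begin{equation}\label{eq:ZZ}
\cL(Z_s^\dagger Z_s)=\partial_s(Z_s^\dagger Z_s)+R_s^\dagger Z_s+Z_s^\dagger R_s+\sum_j[L_j,Z_s]^\dagger[L_j,Z_s].
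\end{equation}
By \eqref{eq:R} and \eqref{eq:v},
\[
\|Z_s\psi\|\le Ce^{-cs}\|\mu_i^{1/2}\psi\|,\qquad\|R_s\psi\|\le Ce^{-cs}\|\nu^{1/2}\mu_i^{1/2}\psi\| .
\]
So the two terms containing $R_s$ are $e^{-cs}\cO(\nu^{1/2}\mu_i)$.

For the last sum in \eqref{eq:ZZ}, put $Y_j:=\sum_\beta v_{s,j\beta}(\nabla_\beta\ell)E_{j\beta}$, so that
\[
[L_j,Z_s]=Y_j+\delta_{ij}\,e^{-s\lambda_{i\bar\alpha}}(\nabla_{\bar\alpha}\ell)E_{i\bar\alpha}.
\]
The cross term at $j=i$ obeys $|\langle\psi',E_{i\bar\alpha}^\dagger Y_i\psi\rangle|\le Ce^{-cs}\|q_i\psi'\|\|\nu\psi\|$, because $N^{-1}\le\nu$. The operator $Y_j^\dagger Y_j$ is the scalar $\sum_{\beta_-=x_j}\kappa_\beta|v_{s,j\beta}|^2$ plus a centered operator of norm at most $CN^{-2}e^{-cs}$. By Lemma~\ref{lem:fields}, the last sum therefore equals
\[
\kappa_\alpha e^{-\kappa_\alpha s}P_i^{\alpha_+}+\sum_j\sum_{\beta_-=x_j}\kappa_\beta|v_{s,j\beta}|^2+e^{-cs}\cO(\nu^{1/2}\mu_i).
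\]
Integrate \eqref{eq:ZZ} over $s\ge0$. The first term of this display cancels $\int_0^\infty\partial_s(Z_s^\dagger Z_s)\dd s=-P_i^{\alpha_+}$. By Plancherel's theorem and \eqref{eq:laplace},
\[
\kappa_\alpha\kappa_\beta\int_0^\infty|v_{s,j\beta}|^2\dd s=N^{-2}k_{\alpha\beta}[x](i,j).
\]
Thus $\cL\Pi_{i\alpha}=r_{i\alpha}[x]/N+\cO(\nu^{1/2}\mu_i)$. Since $\cL P_i^{\alpha_+}=\ii[H,P_i^{\alpha_+}]$, this accounts for the first term of \eqref{eq:G}.

It remains to bound the pointer jumps in \eqref{eq:G}. Those with $j\in J$ contribute $\sum_{j\in J}\tilde L_j\cO(\nu^{1/2})\tilde L_j=\cO(\nu^{1/2}\mu_J)$. Those with $j\notin J$ leave $g$ unchanged, and contribute $\sum_j\cO(q_j\mu_i/N)=\cO(\nu\mu_i)$.
\end{proof}

\subsection{A Lyapunov operator}
The dressed number of excitations is
\[
F:=\mathbf 1+\sum_{i,\alpha}\Pi_{i\alpha}=n+\sum_{i,\alpha}U_{i\alpha}.
\]
Linear stability can only make $F$ decrease while $\nu$ is small. We handle large $\nu$ by adding a killing term, which is removed later. Put $\cG^KX:=\cG X-\frac K2\{\nu^2,X\}$.

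\begin{lemma}[Lyapunov estimate]\label{lem:lyap}
Let $p\ge3$ be odd. Then $cn^p\le F^p\le Cn^p$ at every configuration. There is $K$, independent of $N$, such that $\cG^K(F^p)\le-cF^p+C$ at every $x\in\cX$.
\end{lemma}

\begin{proof}
Write $p=2h+1$ and $D:=d^{-1}\sum_j\tilde L_j^2\ge c(n-\mathbf 1)$. If $x$ is not $M''$-stable, then $F=n$, so we assume that it is.
\begin{enumerate}
\item \textit{Upper bounds.} By \eqref{eq:v}, $F-n$ is a quadratic form in the $E_{j\beta}$ with coefficients bounded by $C/N$. The commutator of $E_{j\beta}$ with $D$ or with $L_j$ is a bounded multiple of $E_{j\beta}$. The terms with both factors on one particle add up to $\cO(1)$. Lemma~\ref{lem:fields} thus gives
\[
F=\cO(n),\qquad[F,D]=\cO(n),\qquad[F,L_j]=\cO(\nu^{1/2}).
\]
In particular $F^p\le Cn^p$.

\item \textit{Lower bounds.} For $s\le1$, \eqref{eq:v} gives
\[
Z_s^\dagger Z_s\ge\tfrac12e^{-\kappa_\alpha s}P_i^{\alpha_+}-E(v_s)^\dagger E(v_s)\ge cP_i^{\alpha_+}-Cs^2\nu .
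\]
Keeping only $s\le s_0$ in the definition of $\Pi_{i\alpha}$, we get $F\ge\mathbf 1+cs_0(n-\mathbf 1)-Cs_0^3n$. For small $s_0$, this yields $F\ge c_0n$ with $c_0>0$.

Expand the inequality $(F-c_0n)n^k(F-c_0n)\ge0$. By \eqref{eq:rules}, $\{F,n^{k+1}\}=2n^{(k+1)/2}Fn^{(k+1)/2}+\cO(n^{k+1})$. It follows that $Fn^kF\ge c_0^2n^{k+2}-Cn^{k+1}$, and by iteration
\begin{equation}\label{eq:lower}
F^hnF^h\ge cn^p-Cn^{p-1}.
\end{equation}
As $F^p\ge c_0F^hnF^h$ and $F^p\ge\mathbf 1$, we obtain $F^p\ge cn^p$.

\item \textit{Drift.} Let $x\in\cX$. Summing \eqref{eq:Gq} and \eqref{eq:corr}, the commutators with $H$ cancel, and
\[
\cG F=-D+\cO(1)+\cO(\nu^{1/2}n).
\]
Put $F_{jb}:=F(x^{jb})$ and $\Delta_{jb}:=F_{jb}\tilde L_j-\tilde L_jF$. Expanding \eqref{eq:G} on a product and using induction on $p$,
\[
\cG(F^p)=\sum_{k=0}^{p-1}F^k(\cG F)F^{p-1-k}
+\frac1d\sum_{j,b}\ \sum_{k+l+m=p-2}F^k\Delta_{jb}^\dagger F_{jb}^{\,l}\,\Delta_{jb}F^m .
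\]
By \eqref{eq:Udiff}, $F_{jb}-F=\cO(1)$. Since $\Delta_{jb}=(F_{jb}-F)\tilde L_j+[F,L_j]$, we have $\Delta_{jb}^\dagger F_{jb}^{\,l}\Delta_{jb}=\cO(n^l\mu_j)$. As $\sum_j\mu_j\le2n$, the second sum is $\cO(n^{p-1})$. In the first sum, moving $D$ to the middle also costs $\cO(n^{p-1})$. By \eqref{eq:lower},
\[
\cG(F^p)\le-c_1n^p+C_1\nu^{1/2}n^p+Cn^{p-1}.
\]

\item \textit{Killing.} By \eqref{eq:rules}, $\frac12\{\nu^2,F^p\}=\nu F^p\nu+\cO(n^{p-1})\ge c_2\nu^2n^p-Cn^{p-1}$. Choose $K$ so that $C_1y^{1/2}\le c_1/2+Kc_2y^2$ for all $y\ge0$. Then $\cG^K(F^p)\le-\frac12c_1n^p+Cn^{p-1}\le-cF^p+C$.\qedhere
\end{enumerate}
\end{proof}

\section{Propagation of chaos on the kinetic time scale}\label{sec:chaos}

In this section we fix a horizon $T$, times $0<t_1<\dots<t_m\le T$, and the number of tagged particles. Constants may depend on $T$, $m$, that number, and a lower bound for $t_1$.

\subsection{Kinetic limit of the pointers}

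\begin{proposition}\label{prop:main}
Let $(f_t)_{t\le T}$ be an $M$-stable solution of the $N$-site equation, and let $p\ge7$ be odd. Suppose that, for some $\varepsilon\ge N^{-1/2}$, the initial law of the pointer process satisfies
\begin{equation}\label{eq:prepared}
\big(\E\av{\nu^p}_0\big)^{1/p}\le\varepsilon^2,\qquad\sup_\varphi\|\varphi\cdot(x_0-f_0)\|_4\le\varepsilon .
\end{equation}
For a set $J$ of tagged particles, let $X^J$ be the Markov process on $S^J$ with generator $\sum_{i\in J}Q_i[f_t]$ and initial law $y\mapsto\E\,\tr(P^y\sigma_0)$. Then:
\begin{itemize}
\item[(a)] the laws of $(x_{Nt_l,J})_{l\le m}$ and $(X^J_{t_l})_{l\le m}$ are within $C(\varepsilon+N^{-\frac12+\frac1{2p}})$ in total variation;
\item[(b)] $\E\av{\mu_i}_s\le C\varepsilon^2$ for every $i$ and every $s\in[Nt_1/2,NT]$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is small, and hence that $N$ is large.

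In the first four steps we use a modified process. We add $K\nu^2$ to $\sum_j\tilde L_j^2$ in the evolution between jumps, and kill the process at rate $K\av{\nu^2}_s$. It is stopped at the first time $\tau$ at which it is killed or $x_s\notin\cX$. At killing, the pointers keep their values and every $\av X$ is set to zero. Then $\av X_{s\wedge\tau}$ has drift $\av{\cG^KX}_s\mathbb I_{\{s<\tau\}}$. A scalar function $g(x_{s\wedge\tau})$ has drift $\av{\cG g}_s\mathbb I_{\{s<\tau\}}$.

\begin{enumerate}
\item \textit{Number of excitations.} Put $b_s:=N^{-1}+\varepsilon^2e^{-cs}$. Discarding the paths that leave $\cX$ can only decrease the expectation of a nonnegative observable. Lemma~\ref{lem:lyap} and \eqref{eq:Gq} therefore give
\begin{equation}\label{eq:moments}
\E[\av{\nu^p}_s;s<\tau]\le Cb_s^p,\qquad\E[\av{\mu_i}_s;s<\tau]\le C(N^{-1}+e^{-cs}).
\end{equation}
Since $\cG^K(F^p)\le C$, we also have, for integers $k$ and for $s\le NT$,
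\begin{equation}\label{eq:stopped}
\sup_{k\le s'\le k+1}\E[\av{\nu^p}_{s'\wedge\tau};k<\tau]\le Cb_k^p,\qquad
\E\av{\nu^p}_{s\wedge\tau}\le C(\varepsilon^{2p}+N^{1-p}).
\end{equation}
The operators $\nu$ and $\mu_J$ commute and are bounded. H\"older's inequality and \eqref{eq:moments} yield
\begin{equation}\label{eq:errint}
\int_0^{NT}\E[\av{\nu^{1/2}\mu_J}_s;s<\tau]\,\dd s
\le C\int_0^{NT}b_s^{1/2}\big(N^{-1}+e^{-cs}\big)^{1-\frac1{2p}}\dd s
\le C\big(\varepsilon+N^{-\frac12+\frac1{2p}}\big).
\end{equation}

Let $\mathcal N_k$ be the number of pointer jumps in $(k,k+1]$ up to time $\tau$. Its compensator is at most $C\int_k^{k+1}\av n_s\mathbb I_{\{s<\tau\}}\dd s$. The Burkholder--Davis--Gundy inequality gives $\|\mathcal N_k\|_4\le CNb_k+C\|\mathcal N_k\|_4^{1/2}$, so
\begin{equation}\label{eq:jumps}
\|\mathcal N_k\|_4\le CNb_k .
\end{equation}

\item \textit{Law of large numbers.} For a real test vector $\varphi$, put $Y:=N^{-1}\sum_{i,\alpha}(\nabla_\alpha\varphi_i)\Pi_{i\alpha}=\cO(\nu)$. Then
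\[
\varphi\cdot x+Y=\frac1N\sum_{i,a}\varphi_i(a)P_i^a+\frac1N\sum_{i,\alpha}(\nabla_\alpha\varphi_i)U_{i\alpha}.
\]
The first sum is diagonal and does not depend on $x$, so $\cG$ acts on it as $\ii[H,\cdot]$. This cancels the commutators in \eqref{eq:corr}. On $\cX$ we obtain
\[
\cG(\varphi\cdot x)+\cG^KY=N^{-1}(Q[x]\varphi)\cdot x+\cO(\nu^{3/2}).
\]
Consequently
\[
\varphi\cdot x_{s\wedge\tau}=\varphi\cdot x_0+\frac1N\int_0^{s\wedge\tau}(Q[x_{s'}]\varphi)\cdot x_{s'}\,\dd s'+\mathcal M_s+\mathcal E_s,
\]
where $\mathcal M$ is the martingale part of $\varphi\cdot x+\av Y$, and
\[
|\mathcal E_s|\le C\Big(\av\nu_0+\av\nu_{s\wedge\tau}+\int_0^{s\wedge\tau}\av{\nu^{3/2}}_{s'}\dd s'\Big).
\]
Since $p\ge6$, \eqref{eq:moments} and \eqref{eq:stopped} give $\|\mathcal E_s\|_4\le C\varepsilon$ for $s\le NT$. By \eqref{eq:stopped} and \eqref{eq:jumps}, an increment of $\mathcal M$ within $[k,k+1]$ has $L^4$ norm at most $Cb_k$. Burkholder's inequality in discrete time then gives
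\[
\|\mathcal M_s\|_4\le C\Big(\sum_{k\le NT}b_k^2\Big)^{1/2}\le C\varepsilon .
\]

Put $\delta_t:=x_{Nt\wedge\tau}-f_{t\wedge(\tau/N)}$ and $\mathcal D(t):=\sup_\varphi\|\varphi\cdot\delta_t\|_4$. On $\{Nt<\tau\}$, with $x=x_{Nt}$,
\[
(Q[x]\varphi)\cdot x-(Q[f_t]\varphi)\cdot f_t=(Q[f_t]\varphi)\cdot\delta_t+\big((Q[x]-Q[f_t])\varphi\big)\cdot x .
\]
The vector $Q[f_t]\varphi$ is deterministic and bounded. The last term is controlled by Lemma~\ref{lem:cont}(iii) and \eqref{eq:gauge}. Treating real and imaginary parts separately, we get $\mathcal D(t)\le C\varepsilon+C\int_0^t\mathcal D$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:lln}
\mathcal D(t)\le C\varepsilon,\qquad
\E\big[\,|r_{i\alpha}[x_{Nt}]-r_{i\alpha}[f_t]|\,;Nt<\tau\big]\le C\varepsilon\qquad(t\le T).
\end{equation}

\item \textit{The process is rarely stopped.} The probability of killing before $NT$ is at most $C\int_0^{NT}b_s^2\dd s\le C\varepsilon^2$. By Lemma~\ref{lem:cont}(iii), $\PP(x_0\notin\cX)\le C\varepsilon^4$.

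Suppose that the process leaves $\cX$ during $(Nk\varepsilon,N(k+1)\varepsilon]$. Then $\mathfrak d(x_\tau-f_{k\varepsilon})>\varepsilon_0$ for the gauge of $f_{k\varepsilon}$. One jump changes a gauge by at most $2/N$. So either $\mathfrak d(\delta_{k\varepsilon})>\varepsilon_0/2$, or there are at least $\varepsilon_0N/4$ jumps in that interval. By \eqref{eq:lln}, \eqref{eq:jumps} and Markov's inequality, each event has probability at most $C\varepsilon^4$. Summing over $k\le T/\varepsilon$,
\begin{equation}\label{eq:tau}
\PP(\tau\le NT)\le C\varepsilon^2 .
\end{equation}

\item \textit{Tagged particles.} Put $t_0:=0$. On $[t_{l-1},t_l]$, let $\Phi_t:S^J\to[0,1]$ solve the backward equation $\partial_t\Phi+\sum_{i\in J}Q_i[f_t]\Phi=0$, with an arbitrary terminal value. Let $\nabla_{i\alpha}$ denote $\nabla_\alpha$ in the variable $i$. With $t=s/N$, define
\[
\hat\Phi:=\sum_y\Phi_t(y)P^y,\qquad
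\Psi_s:=\hat\Phi+\sum_{i\in J}\sum_\alpha\nabla_{i\alpha}\Phi_t(x_J)\,U_{i\alpha}.
\]
Expand $\hat\Phi$ around the pointers:
\[
\hat\Phi=\Phi_t(x_J)+\sum_{i\in J}\sum_{\alpha_-=x_i}\nabla_{i\alpha}\Phi_t(x_J)P_i^{\alpha_+}+\tilde\Phi .
\]
The remainder $\tilde\Phi$ is bounded and diagonal. It vanishes unless $q_j=1$ for at least two $j\in J$.

We claim that $[H,\tilde\Phi]=\cO(\nu^{1/2}\mu_J)$. Only off-diagonal terms of $H$ contribute. Those coupling $i\in J$ to the complement of $J$ add up to $\cO(\nu^{1/2})$. They commute with the projection onto the event that $q_j=1$ for some $j\in J\setminus\{i\}$. This projection is bounded by $\mu_J$ and fixes $\tilde\Phi$ on both sides, which gives the required bound. The terms inside $J$ satisfy
$N^{-1}|\langle\psi',\tilde\Phi A_{ij}\psi\rangle|\le C\|\mu_J^{1/2}\psi'\|\|\nu\psi\|$.
This proves the claim.

We also have $\partial_s\Psi_s=N^{-1}(\partial_t\Phi_t(x_J)+\cO(\mu_J))$ and $\{\nu^2,\Psi_s\}=\cO(\nu^2)$. By \eqref{eq:corr}, on $\cX$,
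\[
(\partial_s+\cG^K)\Psi_s=\frac1N\sum_{i\in J}\big(Q_i[x]-Q_i[f_t]\big)\Phi_t(x_J)+\cO(\nu^{1/2}\mu_J).
\]
By \eqref{eq:errint} and \eqref{eq:lln}, the expected integral of the absolute drift of $\av{\Psi_s}_s$ is at most $C(\varepsilon+N^{-\frac12+\frac1{2p}})$.

At the endpoints we use $\Psi_s=\Phi_t(x_J)+\cO(\mu_J)$ if $s\ge Nt_1$, and $\Psi_0=\hat\Phi+\cO(\nu^{1/2})$. These errors have expectation at most $C\varepsilon$. The stopped paths contribute at most $C\varepsilon^2$, by \eqref{eq:tau}, since $\Psi$ is bounded. Multiply the martingale identity on $[Nt_{l-1},Nt_l]$ by the indicator of prescribed values of $x_{Nt_1,J},\dots,x_{Nt_{l-1},J}$, and take expectations. Induction on $l$ proves (a) for the modified process.

\item \textit{Removing the killing.} Consider the unnormalized states $\sigma_s^K(x):=\E[\sigma_s;x_s=x,\,s<\tau]$ for $x\in\cX$. They solve the linear equation dual to $\cG^K$, restricted to $\cX$. For $K=0$ they describe the original process up to its exit from $\cX$, and their propagator contracts the norm $\sum_x\|\cdot\|_1$. Duhamel's formula and Cauchy--Schwarz give, for $s\le NT$,
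\[
\sum_x\|\sigma_s^K(x)-\sigma_s^0(x)\|_1\le K\int_0^{NT}\E[\av{\nu^4}_{s'};s'<\tau]^{1/2}\dd s'\le C\varepsilon^2 .
\]
The same bound holds if we insert indicator functions of the pointers at the times $Nt_l$, since this only decreases $\sigma^K$. By \eqref{eq:tau}, the original process thus leaves $\cX$ before $NT$ with probability at most $C\varepsilon^2$. Hence (a) holds for it, and (b) follows from \eqref{eq:moments}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Kinetic limit of the filter}
The pointer process and the filter correspond to different measurements. We compare both with projective measurements of the levels. Let $\mathsf d_W$ be the $1$-Wasserstein distance between the laws of two random $m$-tuples of states, for the sum of the trace norms.

\begin{lemma}\label{lem:transfer}
Suppose that $\E\sigma_0=\rho_0$. Let $s_*<s_1<\dots<s_m$, and assume that $\E\av{\mu_i}_s\le\varepsilon^2$ for $i\in J$ and $s\in[s_*,s_m]$. Then
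\[
\mathsf d_W\big((\rho_{s_l,J})_l,(P^{x_{s_l,J}})_l\big)\le C\big(\varepsilon+e^{-c(s_1-s_*)}\big).
\]
\end{lemma}

\begin{proof}
We first show that the filter has collapsed, using a standard Lyapunov function for state reduction (see \cite{LAM}). Fix $i\in J$, and put $p_a:=\tr(P_i^a\rho_s)$ and $\mathcal V:=\sum_{a<b}\sqrt{p_ap_b}$. By \eqref{eq:basic}, the drift of $p_a$ is bounded by $C\sqrt{p_a}\,\tr(\mathfrak h_i\rho_s)^{1/2}$. Its coefficient in front of $\dd W^i$ is $2\sqrt\eta\,p_a(\ell(a)-\tr(L_i\rho_s))$.

Apply It\^o's formula to $\sqrt{(p_a+\delta)(p_b+\delta)}$. This function is concave, so the second-order terms from the channels $j\ne i$ are nonpositive. The one from channel $i$ converges boundedly to $-\frac\eta2(\ell(a)-\ell(b))^2\sqrt{p_ap_b}$ as $\delta\downarrow0$. Hence, in integrated form,
\[
\frac{\dd}{\dd s}\E\mathcal V\le-c\,\E\mathcal V+C\,\tr(\mathfrak h_i\bar\rho_s)^{1/2}.
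\]
On $[s_*,s_m]$ we have $\tr(\mathfrak h_i\bar\rho_s)=\E\av{\mathfrak h_i}_s\le C\varepsilon^2$. Also $\sqrt{1-\max_ap_a}\le\sqrt d\,\mathcal V$. Let $\hat x_{s,i}$ be the first level that maximizes $p_a$. Then
\begin{equation}\label{eq:collapse}
\E\sqrt{1-\tr(P^{\hat x_{s_l,J}}\rho_{s_l})}\le C\big(\varepsilon+e^{-c(s_1-s_*)}\big).
\end{equation}
Up to a factor $2$, this also bounds $\E\|\rho_{s_l,J}-P^{\hat x_{s_l,J}}\|_1$.

It remains to compare the laws of $\hat x$ and $x$. Let $(\varrho_s,y_s)$ denote either $(\rho_s,\hat x_{s,J})$ or $(\sigma_s,x_{s,J})$. Put $\mathcal P_y\varrho:=P^y\varrho P^y$. For every $y\in S^J$,
\[
\|\mathcal P_y\varrho_s-\mathbb I_{\{y_s=y\}}\varrho_s\|_1\le2\sqrt{1-\tr(P^{y_s}\varrho_s)} .
\]
In both cases, the conditional expectation of $\varrho_{s'}$ given the past up to $s$ is $e^{(s'-s)\cL_*}\varrho_s$. This map and $\mathcal P_y$ contract the trace norm. By induction on $m$,
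\begin{multline*}
\Big|\PP(y_{s_1}=y^1,\dots,y_{s_m}=y^m)-\tr\big(\mathcal P_{y^m}e^{(s_m-s_{m-1})\cL_*}\cdots e^{(s_2-s_1)\cL_*}\mathcal P_{y^1}\bar\rho_{s_1}\big)\Big|\\
\le2\sum_l\E\sqrt{1-\tr(P^{y_{s_l}}\varrho_{s_l})} .
\end{multline*}
The trace on the left is the same for both processes. The right side is bounded by \eqref{eq:collapse} for the filter, and by $C\varepsilon$ for the pointers.
\end{proof}

\begin{theorem}[Kinetic propagation of chaos on a finite graph]\label{thm:finite}
Under Assumptions~\ref{as:1}--\ref{as:2}, let $(f_t)_{t\le T}$ be an $M$-stable solution of the $N$-site equation. Let $\rho$ solve \eqref{eq:belavkin} with $\rho_0=\bigotimes_i\sum_af_{0,i}(a)P^a$. Let $X^1,\dots,X^N$ be independent jump processes, where $X^i$ has generator $Q_i[f_t]$ and initial law $f_{0,i}$. Then, for every $\theta>0$ and every set $J$ of $k$ particles,
\[
\mathsf d_W\Big((\rho_{Nt_l,J})_{l\le m},\ \Big(\bigotimes_{i\in J}P^{X^i_{t_l}}\Big)_{l\le m}\Big)\le CN^{-1/2+\theta}.
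\]
The constant depends only on $d,L,A,\eta,e_{\max},M,T,t_1,m,k$ and $\theta$.
\end{theorem}

\begin{proof}
Draw the $x_{0,i}$ independently from the $f_{0,i}$, and put $\sigma_0=P^{x_0}$. Then $\E\sigma_0=\rho_0$ and $\av{\nu^p}_0=N^{-p}$. By independence, \eqref{eq:prepared} holds with $\varepsilon=CN^{-1/2}$. Apply Proposition~\ref{prop:main} with $2p\theta\ge1$, and then Lemma~\ref{lem:transfer} with $s_*=Nt_1/2$.
\end{proof}

\subsection{Graphon limit and general product initial states}
Let now $\rho_0^N=\bigotimes_i\gamma_{0,i}^N$, where the step functions $\gamma_0^N$ converge in $L^1$ to a family of states $(\gamma_{0,u})_{u\in I}$. These states need not be diagonal. Let $\bar\gamma_{s,u}$ be the mean state of \eqref{eq:graphon}, which solves that equation without the noise term. The next two lemmas are proved in Appendices~\ref{app:layer} and~\ref{app:cont}, respectively.

\begin{lemma}[Initial layer]\label{lem:layer}
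Under Assumption~\ref{as:3}, the following holds.
\begin{itemize}
\item[(i)] As $s\to\infty$, $\bar\gamma_s$ converges in $L^1$ to a family of diagonal states $\sum_af_{0,u}(a)P^a$.
\item[(ii)] Fix $k$ and $s$. The marginal of $\bar\rho_s^N$ on $J_N(u):=(\lceil Nu_1\rceil,\dots,\lceil Nu_k\rceil)$ converges in $L^1(I^k)$ to $\bigotimes_j\bar\gamma_{s,u_j}$.
\end{itemize}
\end{lemma}

Here and below we discard the labels $u\in I^k$ for which two particles coincide. They have measure $O(1/N)$.

\begin{lemma}\label{lem:kinconv}
Under Assumption~\ref{as:3}, let $(f_t)_{t\le T}$ be a stable solution of \eqref{eq:LB}. Let the step profiles $f_0^N$ converge to $f_0$ in $L^1$. For large $N$, the $N$-site solution $f^N$ exists on $[0,T]$, with a stability constant independent of $N$. Its rates satisfy $\int_0^T\|r^N[f_t^N]-r[f_t]\|_{L^1}\dd t\to0$.
\end{lemma}

\begin{theorem}[Graphon Lenard--Balescu limit]\label{thm:graphon}
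Under Assumptions~\ref{as:1}--\ref{as:3}, let $\rho^N$ solve \eqref{eq:belavkin} with the product initial states above. Suppose that the profile $f_0$ of Lemma~\ref{lem:layer} is stable. Let $(f_t)_{t<T_*}$ be the maximal solution of \eqref{eq:LB}, and let $0<t_1<\dots<t_m<T_*$. Then, for every $k$,
\[
\lim_{N\to\infty}\int_{I^k}\mathsf d_W\Big(\big(\rho^N_{Nt_l,J_N(u)}\big)_{l\le m},\ \Big(\bigotimes_{j=1}^kP^{X^{u_j}_{t_l}}\Big)_{l\le m}\Big)\dd u=0 .
\]
Here $X^{u_1},\dots,X^{u_k}$ are independent, and $X^{u_j}$ is the jump process with generator $Q_{u_j}[f_t]$ and initial law $f_{0,u_j}$.
\end{theorem}

\begin{proof}
Take $T=t_m$. Let $f_0^N$ be the cell averages of $f_0$, and let $f^N$ be given by Lemma~\ref{lem:kinconv}. Start the pointer process from $\sigma_0=\rho_0^N$ and any configuration. We check \eqref{eq:prepared} at a large fixed time $s_0$.

Put $y_{s,u\alpha}:=\tr(E_\alpha\bar\gamma_{s,u})$. Lemma~\ref{lem:layer}(ii) with $k=2$ gives
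$\limsup_NN^{-1}\sum_i\tr(\mathfrak h_i\bar\rho_s^N)\le C\|y_s\|_{L^2}^2$.
Averaging \eqref{eq:Gq} over $i$,
\[
\limsup_N\E\av\nu_{s_0}\le e^{-cs_0}+C\int_0^{s_0}e^{-c(s_0-s)}\|y_s\|_{L^2}^2\,\dd s .
\]
The diagonal operator $N^{-1}\sum_{i,a}\varphi_i(a)P_i^a$ differs from $\varphi\cdot x$ by at most $2\nu$ in modulus. Using Lemma~\ref{lem:layer}(ii) again,
\[
\limsup_N\sup_\varphi\E|\varphi\cdot(x_{s_0}-f_0^N)|^2\le C\|\mathrm{diag}\,\bar\gamma_{s_0}-f_0\|_{L^1}^2+C\limsup_N\E\av\nu_{s_0}.
\]
Both right sides tend to zero as $s_0\to\infty$, by Lemma~\ref{lem:layer}(i). All the variables are bounded, so their higher moments tend to zero too. Given $\varepsilon>0$, we can thus choose $s_0$ so that $\|\mathrm{diag}\,\bar\gamma_{s_0}-f_0\|_{L^1}\le\varepsilon$ and \eqref{eq:prepared} holds at time $s_0$, with $p=7$, for all large $N$.

Apply Proposition~\ref{prop:main} from time $s_0$, with the times $t_l-s_0/N$, and then Lemma~\ref{lem:transfer}. The filters are within $C\varepsilon+o(1)$ of a Markov process with rates $r^N[f_t^N]$. On average over $u$, its initial law is within $C\varepsilon+o(1)$ of $\bigotimes_jf_{0,u_j}$, by Lemma~\ref{lem:layer}(ii). Its rates converge in $L^1(\dd t\,\dd u)$, by Lemma~\ref{lem:kinconv}. The time shift costs $O(s_0/N)$, since the rates are bounded. Let $N\to\infty$ and then $\varepsilon\to0$.
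\end{proof}

\section{Application}\label{sec:app}

\subsection{Entropy and global validity}

\begin{corollary}\label{cor:H}
Let $(w,\varsigma,e)$ arise as in Assumption~\ref{as:3}. The entropy $-\int_I\sum_af_{t,u}(a)\log f_{t,u}(a)\,\dd u$ is nondecreasing along every stable solution of \eqref{eq:LB}. If $f_0$ is close enough in $L^1$ to the uniform profile, then it is stable and $T_*=\infty$.
\end{corollary}

\begin{proof}
Start the $N$-body system from the diagonal product state given by the cell averages of $f_0$. The channel $e^{s\cL_*}$ is unital, so it does not decrease the von Neumann entropy $\mathcal S$. By subadditivity,
\[
\sum_i\mathcal S(\bar\rho_{Nt,i})\ge\mathcal S(\bar\rho_{Nt})\ge\mathcal S(\rho_0)=\sum_i\mathcal S(\rho_{0,i}).
\]
Divide by $N$ and apply Theorem~\ref{thm:graphon}. Restarting at any time gives monotonicity. By Pinsker's inequality, a solution that starts near the uniform profile stays near it in $L^1$. That profile has $\chi=0$, so Lemma~\ref{lem:cont}(ii) and Theorem~\ref{thm:wp} give the last assertion.
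\end{proof}

\subsection{Lifetime of prepared states with spin exchange}
Let $d=2$ and $L=\frac12\sqrt\kappa\,\sigma_z$. The two transitions $\pm$ have $E_\pm=\sigma^\pm$ and linewidth $\kappa$. A profile is described by its polarization $z_u=f_u(\uparrow)-f_u(\downarrow)$. Consider the XXZ interaction
\[
A=g(\sigma^+\otimes\sigma^-+\sigma^-\otimes\sigma^+)+g'\sigma_z\otimes\sigma_z .
\]
The Ising example of \cite{AACG} has $g=0$. Here $\sA=g\mathbf 1$, and \eqref{eq:LB} becomes
\begin{equation}\label{eq:xxz}
\partial_tz_u=\int_Ik_{-+}[z](u,v)\,(z_v-z_u)\,\dd v .
\end{equation}

\begin{proposition}
If $z_0\ge0$, then $z_0$ is stable and $T_*=\infty$, for all $g$, $g'$, $\kappa>0$, $w$, $\varsigma$ and $e$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:xxz} preserves $z\ge0$, because its kernel is nonnegative. In the block $\pm$ we have $\chi=\mp\ii z/(\zeta+\lambda)$, and
\[
(\mathbf 1-\W\chi)^{-1}=\mathbf 1\mp\ii\W\sqrt z\,\big(\zeta+\lambda\pm\ii\sqrt z\,\W\sqrt z\big)^{-1}\sqrt z .
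\]
The operator inverted on the right has real part at least $\kappa/2$. So every nonnegative profile is $(1+2|g|/\kappa)$-stable, and Theorem~\ref{thm:wp} applies.
\end{proof}

\subsection{One graphon, two kinetic limits}\label{sec:samegraphon}
Keep the XXZ interaction. Take identical energies, a constant graphon $w\equiv\mathsf p\in(0,1)$, and a constant $\varsigma$. Put $\bar z:=\int_Iz_u\dd u$. In each block, $\W\chi$ has rank at most one, and
\[
\T_{\pm\pm}(\zeta)=g\mathsf p\,\frac{\zeta+\lambda_\pm}{\zeta+\lambda_\pm\pm\ii g\mathsf p\bar z}.
\]
Hence all profiles are uniformly stable, whatever their sign. The integral \eqref{eq:kernel} is a convolution of two Lorentzians, and does not depend on $(u,v)$. Thus $\bar z$ is conserved, and
\[
z_{t,u}=\bar z+e^{-kt}(z_{0,u}-\bar z),\qquad
k=\frac{2\kappa g^2\mathsf p^2}{\kappa^2+g^2\mathsf p^2\bar z^2}+\frac{2g^2\varsigma}\kappa .
\]

The complete graph with weights $\mathsf p$ has $\varsigma=0$. Erd\H os--R\'enyi graphs of density $\mathsf p$ converge almost surely to the same graphon \cite{Lovasz}, but have $\varsigma=\mathsf p(1-\mathsf p)$. By Theorem~\ref{thm:graphon}, their filters have different kinetic limits when $g\ne0$ and $|\bar z|<1$.

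The difference can be arbitrarily large. Let $g\bar z\ne0$, and let $\kappa\to0$ after $N\to\infty$. On the weighted complete graph $k\to0$, because the collective response detunes every exchange. On the random graph $k\to\infty$, because the fluctuating part of the weights is not screened.

\subsection{Pair creation}
Finally, take $A=g\,\sigma_x\otimes\sigma_x$, $\tilde H=\frac12\Omega\sigma_z$, $w\equiv1$, $\varsigma=0$, and a constant profile $z$. All entries of $\T$ equal
\[
g\,\frac{(\zeta+\kappa/2)^2+\Omega^2}{\zeta^2+\kappa\zeta+b(z)},\qquad b(z):=\frac{\kappa^2}4+\Omega^2-2g\Omega z .
\]
The profile is stable exactly when $b(z)>0$. In that case
\[
k_{++}=g^2\kappa^2\int_{\mathbb R}\frac1{|b(z)-\omega^2+\ii\kappa\omega|^2}\frac{\dd\omega}{2\pi}=\frac{g^2\kappa}{2b(z)} .
\]
The exchange terms vanish on a constant profile, and \eqref{eq:LB} reduces to
\[
\dot z=-\frac{g^2\kappa\,z}{\kappa^2/4+\Omega^2-2g\Omega z}.
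\]
Since $b$ is affine and $b(0)>0$, every stable solution is global and tends to $0$. For $g\Omega z>0$ the collective response accelerates the decay, and the rate diverges at the stability threshold.

\section{Conclusion and perspectives}\label{sec:concl}
Under the non-demolition and stability assumptions above, the collapse predicted by the graphon filtering system is the first of two stages. On times of order $N$ the conditional states jump independently, at rates fixed by a screened kinetic equation. This second stage depends on the variance of the edge weights as well as on the graphon.

Several questions remain. We have proved nothing for linearly unstable profiles, or after a finite time $T_*$. Our constants are not uniform as the measurement strength tends to zero. For sparse graphs we expect the relevant time to be the degree, but the proof would need a local version of Lemma~\ref{lem:lyap}. We have also left out feedback, which would have to compensate the rates $r_{u\alpha}$ in order to hold a prepared state.

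\appendix

\section{Continuity of the collision rates}\label{app:cont}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
On $\mathrm{Re}\,\zeta\ge-\kappa_*/4$, the operator $\chi(\zeta)$ is bounded, analytic and Lipschitz in $\zeta$. A Neumann series extends the inverse of $\mathbf 1-\W\chi$ to $\mathrm{Re}\,\zeta\ge-2c$, with norm at most $2M$. Then (i) follows from \eqref{eq:T} and $\Lambda(\omega)\le C(1+\omega^2)^{-1}$.

We indicate the profile by a subscript. Put $X:=\chi_g-\chi_f$ and $\Theta:=\W X\W$. Since $\T=(\mathbf 1+\T\chi)\W=\W(\mathbf 1+\chi\T)$,
\[
\mathbf 1-\W\chi_g=(\mathbf 1-\W\chi_f)(\mathbf 1-\T_fX),\qquad
(\T_fX)^2=(\mathbf 1+\T_f\chi_f)\,\Theta\,(\mathbf 1+\chi_f\T_f)X .
\]
If $\sup_\zeta\|\Theta(\zeta)\|$ is small enough, then $\|(\T_fX)^2\|\le\frac12$. In that case $\mathbf 1-\T_fX$ has the bounded inverse $(\mathbf 1+\T_fX)(\mathbf 1-(\T_fX)^2)^{-1}$, and $g$ is $M'$-stable for some $M'$ depending on $M$.

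Whenever $g$ is $M'$-stable, the resolvent identity gives
\begin{equation}\label{eq:res}
\T_g-\T_f=\T_gX\T_f=(\mathbf 1+\T_g\chi_g)\,\Theta\,(\mathbf 1+\chi_f\T_f).
\end{equation}
After decreasing $c$, this holds on $\mathrm{Re}\,\zeta\ge-c$. With $\vartheta_u:=\max_\alpha|\Omega_{u\alpha}[g]-\Omega_{u\alpha}[f]|$, formula \eqref{eq:kernel} gives
\begin{equation}\label{eq:kdiff}
|k[g]-k[f]|(u,v)\le C\Big(\vartheta_u+\vartheta_v+\sup_\omega|\T_g-\T_f|(\ii\omega;u,v)\Big).
\end{equation}

Put $\delta:=g-f$. We have $\vartheta_u\le C\|\delta\|_{L^1}$ and $|X_u|\le C(|\delta_u|+\vartheta_u)$. So the kernel of $\Theta$ is bounded pointwise by $C\|\delta\|_{L^1}$. Since $\T_f$ and $\T_g$ have bounded kernels, \eqref{eq:res} and \eqref{eq:kdiff} prove (ii).

For (iii), call a quantity \emph{controlled} if it is at most $C\mathfrak d(\delta)$ for some gauge that does not depend on $g$. Finite sums of controlled quantities are controlled. So are their $L^1$ and $L^2$ averages, since one can mix the measures $\pi$. Each $\vartheta_j$ is controlled. For $\mathrm{Re}\,\zeta\ge0$,
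\[
X_{j\alpha}(\zeta)=-\ii\nabla_\alpha\delta_j\int_0^\infty e^{-s\zeta}e^{-s\lambda_{j\alpha}[f]}\,\dd s+O(\vartheta_j).
\]
Hence every entry of the kernel of $\Theta$ satisfies
\[
\sup_{\mathrm{Re}\,\zeta\ge0}|\Theta_{\alpha\beta}(\zeta;i,i')|\le C\int_0^\infty e^{-\kappa_*s/2}|\varphi^s\cdot\delta|\,\dd s+\frac CN\sum_j\vartheta_j,
\]
with test vectors $\varphi^s$ that depend on $f$ and on the entry, but not on $g$. This supremum is thus controlled. So is $\sup_\zeta\|\Theta(\zeta)\|$, through the Hilbert--Schmidt norm, which proves the first property.

If $g$ is $M'$-stable, \eqref{eq:res} and \eqref{eq:kdiff} show that each $|k[g]-k[f]|(i,j)$ is controlled. The remaining part of $r_{i\alpha}[g]-r_{i\alpha}[f]$ is $N^{-1}\sum_{j,\beta}k_{\alpha\beta}[f](i,j)\delta_j(\beta_-)$, which is controlled as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kinconv}]
First fix a profile $g$ that is $M$-stable for $(w,\varsigma,e)$. An index $N$ denotes the objects built from $(w_N,0,e^N)$ and the same $g$. By \eqref{eq:cut}, $\W_N\to\W$ in operator norm and $\Omega^N\to\Omega$ in $L^2$. Hence $\sup_\zeta|\chi_N-\chi|\to0$ in $L^2$, and
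\[
\W_N\chi_N-\W\chi=(\W_N-\W)\chi_N+\W(\chi_N-\chi)\longrightarrow0
\]
in operator norm, uniformly on $\mathrm{Re}\,\zeta\ge0$. So $g$ is $2M$-stable for large $N$, and $\T_N\to\T$ in operator norm.

Put $\Sigma:=\T-\W=\W\chi\T$. Then
\[
\Sigma_N-\Sigma=(\W_N\chi_N-\W\chi)\T_N+\W\chi(\T_N-\T).
\]
In each product, one factor tends to zero in operator norm and the other is bounded in Hilbert--Schmidt norm. So the kernels $\Sigma_N$ converge to $\Sigma$ in $L^2(I^2)$. Entry by entry,
\[
|\T_N|^2=w_N^2|\sA|^2+2w_N\mathrm{Re}\big(\overline{\sA}\,\Sigma_N\big)+|\Sigma_N|^2 .
\]
By Assumption~\ref{as:3} and \eqref{eq:cut}, its integral in $v$ against a bounded kernel converges in $L^1(\dd u)$ to the corresponding integral of $|\T|^2+\varsigma|\sA|^2$. Dominated convergence in $\omega$ gives $r^N[g]\to r[g]$ in $L^1$.

The curve $(f_t)_{t\le T}$ is compact in $L^1$. Apply the above to a finite net of it, and use Lemma~\ref{lem:cont}(ii). For large $N$, all profiles in a fixed neighborhood of the curve are uniformly stable for $(w_N,0,e^N)$, and $r^N$ is uniformly Lipschitz there. As long as $f^N$ stays in this neighborhood,
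\[
\|f_t^N-f_t\|_{L^1}\le\|f_0^N-f_0\|_{L^1}+C\int_0^t\Big(\|f_{t'}^N-f_{t'}\|_{L^1}+\|r^N[f_{t'}]-r[f_{t'}]\|_{L^1}\Big)\dd t' .
\]
By Gr\"onwall's lemma and dominated convergence, $f^N$ stays there up to time $T$ and converges uniformly to $f$. The convergence of the rates follows.
\end{proof}

\section{The initial layer}\label{app:layer}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
(i) With $y_{s,u\alpha}=\tr(E_\alpha\bar\gamma_{s,u})$, we have
\[
\frac{\dd}{\dd s}\tr(\bar\gamma_{s,u}^2)=-\sum_\alpha\kappa_\alpha|y_{s,u\alpha}|^2 .
\]
So $s\mapsto\|y_s\|_{L^2}^2$ is integrable. It is also Lipschitz, and therefore tends to zero. By Assumption~\ref{as:2}, the time derivative of the diagonal of $\bar\gamma_{s,u}$ is bounded by $C|y_{s,u}|\,\|y_s\|_{L^2}$. Its $L^1$ norm is integrable in time, so the diagonal converges in $L^1$.

(ii) We use the hierarchy argument of \cite{Spohn}. Let $\bar\rho^{(k)}_s(u)$ be the marginal on $J_N(u)$, defined as any fixed state when two particles coincide. For distinct particles,
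\[
\partial_s\bar\rho^{(k)}=\cL_*^{(k)}\bar\rho^{(k)}-\ii\sum_{j=1}^k\int_Iw_N(u_j,v)\,\tr_{k+1}\big[A_{j,k+1},\bar\rho^{(k+1)}(u,v)\big]\dd v+O(k^2/N).
\]
Here $\cL^{(k)}_*$ collects the one-particle terms and generates contractions of the trace norm. By Assumption~\ref{as:3} and \eqref{eq:cut}, the products $\bigotimes_j\bar\gamma_{s,u_j}$ solve the same equations, up to a bounded error that tends to zero in $L^1(I^k)$.

Let $d_k(s)\le2$ be the upper limit, as $N\to\infty$, of the $L^1$ distance between the two families. Then $d_k(0)=0$, and Duhamel's formula gives
\[
d_k(s)\le d_k(s')+Ck\int_{s'}^sd_{k+1}(s'')\,\dd s'' ,
\]
with $C$ independent of $k$. If all $d_k(s')$ vanish, then $l$ iterations give $d_k(s)\le2\binom{k+l-1}l\big(C(s-s')\big)^l$. This tends to zero as $l\to\infty$ when $C(s-s')<1$. Repeating the argument on consecutive intervals covers every fixed time.
\end{proof}

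\end{document}
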